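# A Square-Root Law for the Efficiency of Generalized Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching for non-negative data depends on a weight function. Yu, Drton and Shojaie (2019) showed that its choice matters and asked how to optimize it from data. We determine how much can be gained in truncated Gaussian models. We measure an estimator by its asymptotic Kullback–Leibler risk relative to maximum likelihood, and let $\kappa$ bound the condition number of the interaction matrix. In every dimension $m\ge 6$, the worst-case ratio has order $\kappa$ for power weights, including Hyvärinen's, and order $\sqrt\kappa$ for the best coordinatewise weights. An explicit data-driven truncation attains $\sqrt\kappa$. Neither an oracle nor a combination of weights improves this order. When $m\gtrsim\sqrt\kappa$, neither do weights that depend on all coordinates and satisfy a moment condition. No constant depends on the dimension or the mean parameter.

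## 1. Introduction

Score matching (Hyvärinen, 2005) fits a density through its log-gradient and so avoids the normalizing constant. On the orthant $\mathbb R_+^m$, the $j$-th term of the loss must carry a weight that vanishes on the face $x_j=0$. Hyvärinen (2007) used $x_j^2$, and Lin, Drton and Shojaie (2016) applied the resulting loss to graphical models.

Yu, Drton and Shojaie (2019) allowed a general weight $h_j(x_j)$. In their univariate examples, slowly growing weights come close to the Cramér–Rao bound. For truncated Gaussians they recommend $x$, or $\min(x,c)$ with a fairly large $c$, and they end by asking for a weight optimized from the data. In this paper we find the limit of such an optimization.

We work in their main model. The distribution $P=\mathrm{TN}(\mu,K)$ has density
$$p(x)\propto\exp\left(-\tfrac12x^\top Kx+\eta^\top x\right),\qquad x\in\mathbb R_+^m,$$
with $K$ positive definite and $\eta=K\mu$. Let $\mathcal P(m,\kappa)$ consist of these distributions with arbitrary $\mu$ and $\lambda_{\max}(K)/\lambda_{\min}(K)\le\kappa$. Let $\mathcal R(h,P)$ be the asymptotic Kullback–Leibler risk of score matching with weights $h$, divided by that of maximum likelihood. Each entry in the following table combines an upper bound with a matching lower bound.

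| Weights | Worst-case order of $\mathcal R$ |
|---|---|
| Powers $x_j^s$, $s\ge1$, suitably scaled | $\kappa$ |
| $\min(x_j,c)$ on standardized data, $0<c\le1$ | $c\kappa+1/c$ |
| Best $h_j(x_j)$, chosen with knowledge of $P$ | $\sqrt\kappa$ |
| Best regular $h_j(x_1,\dots,x_m)$, for $m\gtrsim\sqrt\kappa$ | $\sqrt\kappa$ |

The optimal order is attained by a simple rule. Divide each variable by its sample standard deviation and use $\min(x,\hat\lambda^{1/2})$, where $\hat\lambda$ is the smallest eigenvalue of the sample correlation matrix.

The second row explains the square root. When variables are nearly collinear, the coordinatewise terms of the score matching equations are large. For an untruncated Gaussian with constant weights, the large parts cancel. Weights that rise from 0 to 1 across a layer of width $c$ destroy the cancellation inside the layer, at cost $c\kappa$. Their derivatives cost a further $1/c$.

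The closest earlier work on efficiency is by Koehler, Heckett and Risteski (2023). They bound the covariance of unweighted score matching by a Poincaré constant and smoothness terms. They obtain lower bounds by adding a sufficient statistic adapted to a sparse cut. Pabbaraju et al. (2023) and Qin and Risteski (2024) give related upper bounds for polynomial families and for general diffusion operators. Our lower bounds have a different source, since the examples have Poincaré constant at most 5 and only quadratic statistics.

Other weights have been proposed for general domains (Yu, Drton and Shojaie, 2022; Shetty, Mahajan and Seelamantula, 2026). Liu, Kanamori and Williams (2022) use the distance to the boundary, possibly capped. They motivate it by an upper bound on the error and also leave the data-driven choice open. Kume and Walker (2026) and Nagai and Yano (2026) study score matching as a method of moments, and the latter describe its loss of efficiency by an orthogonal decomposition. To our knowledge, these works contain neither a lower bound that holds for all weights nor a dimension-free comparison with maximum likelihood on the orthant.

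Section 2 defines $\mathcal R$. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses their scope. Appendix A contains the proofs, and Appendix B two auxiliary lemmas.

### 1.1 Notation

Expectations are under $P$ unless marked otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q(P)$ norm, and $\|\cdot\|=\|\cdot\|_2$, also for vector fields. The entrywise product is $\circ$, the Jacobian of $u$ is $Du$, and $e_j$ is the $j$-th unit vector. The letter $\ell$ always denotes an affine function.

The covariance matrix of $X\sim P$ is $C$, and $\sigma_j^2=C_{jj}$. The smallest eigenvalue of the correlation matrix is $\lambda$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants unless a subscript shows a dependence. We assume $m\ge2$.

## 2. Score Matching

### 2.1 The Weighted Loss

**Definition 1.** A weight $h=(h_1,\dots,h_m)$ is *admissible* if each $h_j:\mathbb R_+^m\to[0,\infty)$ is positive almost everywhere, is locally absolutely continuous in $x_j$, vanishes at $x_j=0$, and satisfies
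$$\mathbb E\left[(1+|X|^4)\left(h_j^2+(\partial_jh_j)^2\right)\right]<\infty .$$
It is *coordinatewise* if each $h_j$ depends only on $x_j$.

The moment condition makes the asymptotic variance finite. The parameter $\theta=(K,\eta)$, with $K$ symmetric, has dimension $r=m(m+3)/2$. The estimator $\hat\theta$ minimizes
$$\mathbb P_n\sum_{j=1}^m\left[\partial_j\left(h_j\,\partial_j\log p_\theta\right)+\tfrac12h_j\left(\partial_j\log p_\theta\right)^2\right],\tag{1}$$
where $\mathbb P_n$ averages over an i.i.d. sample from $P$. For coordinatewise $h$, this is the unpenalized loss of Yu et al. (2019).

### 2.2 Efficiency Relative to Maximum Likelihood

Let $\mathcal Q\subset L^2(P)$ be the $r$-dimensional space of mean-zero polynomials of degree at most two. For a vector field $u$ and for $f,f'\in\mathcal Q$, define
$$\mathcal Su=\langle u,Kx-\eta\rangle-\operatorname{div}u,\qquad \mathcal E_h(f,f')=\mathbb E\langle h\circ\nabla f,\nabla f'\rangle .$$
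The form $\mathcal E_h$ is positive definite. For $g\in\mathcal Q$, let $f_g\in\mathcal Q$ solve $\mathcal E_h(f_g,f)=\mathbb E[gf]$ for all $f\in\mathcal Q$, and put $u^g=h\circ\nabla f_g$.

**Proposition 2.** *Let $h$ be admissible. Then*
$$\mathbb E[f\,\mathcal Su^g]=\mathbb E[fg]\qquad\text{for all }f,g\in\mathcal Q.\tag{2}$$
*As $n\to\infty$, the loss $2n\,\mathrm{KL}(P\,\|\,P_{\hat\theta})$ converges in distribution to a variable with mean $\sum_g\|\mathcal Su^g\|^2$, the sum running over any orthonormal basis of $\mathcal Q$.*

For maximum likelihood the limit is $\chi^2_r$. We therefore define
$$\mathcal R(h,P)=\frac1r\sum_g\|\mathcal Su^g\|^2 .\tag{3}$$
Equivalently, $r\mathcal R$ is the trace of the Fisher information times the asymptotic covariance of $\hat\theta$. By (2), $\mathcal R\ge1$.

The ratio is unchanged when all weights are multiplied by one constant. Using weights $\tilde h_j$ on the standardized variables $x_j/\sigma_j$ is the same as using $\sigma_j^2\tilde h_j$ on the original ones.

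## 3. Upper Bounds

For $0<c\le1$ and $s\ge1$, define
$$h^{(c)}_j(x)=\sigma_j^2\min\left\{\frac{x_j}{c\,\sigma_j},1\right\},\qquad h_j^{[s]}(x)=\sigma_j^2\,\frac{x_j^s}{\mathbb EX_j^s}.$$

**Theorem 3.** *Every $P\in\mathcal P(m,\kappa)$ has $\lambda\gtrsim1/\kappa$, and the following hold.*

*(a) $\mathcal R(h^{(c)},P)\lesssim c/\lambda+1/c$.*

*(b) $\mathcal R(h^{[s]},P)\lesssim_s1/\lambda$.*

*(c) Let $\hat h$ be $h^{(c)}$ with $c=\lambda^{1/2}$ and with $\lambda,\sigma_1,\dots,\sigma_m$ replaced by their sample versions. The resulting estimator has the same limit law as the one that uses the population values. Its risk ratio is therefore $\lesssim\lambda^{-1/2}\lesssim\sqrt\kappa$.*

No assumption is made on $\mu$, on sparsity, or on the Gaussian mass of the orthant. In particular, for bounded $\kappa$ the estimator is within a constant factor of maximum likelihood in every dimension.

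## 4. Lower Bounds

### 4.1 Coordinatewise Weights

**Theorem 4.** *Let $m\ge6$ and $\kappa\ge20$. There is a distribution $P\in\mathcal P(m,\kappa)$, with $\mu=0$ and a graph of maximum degree two, for which the following hold. The factors $\omega_j>0$ are arbitrary.*

*(a) Every admissible coordinatewise weight has $\mathcal R(h,P)\gtrsim\sqrt\kappa$.*

*(b) If $h_j=\omega_j\min\{x_j/\sigma_j,c\}$ with $0<c\le1$, then $\mathcal R(h,P)\gtrsim c\kappa+1/c$.*

*(c) If $h_j=\omega_j\alpha(x_j)$ is admissible, then $\mathcal R(h,P)\gtrsim_\alpha\kappa$.*

Part (c) applies to every shape fixed in advance, such as $x^2$, $x$, $\log(1+x)$ or $\min(x,3)$. Theorems 3 and 4 together give the main result.

**Corollary 5.** *Uniformly over $m\ge6$ and $\kappa\ge20$, with suprema over $P\in\mathcal P(m,\kappa)$,*
$$\sup_P\ \inf_{h\text{ coordinatewise}}\mathcal R(h,P)\asymp\sqrt\kappa,$$
$$\sup_P\mathcal R(h^{(c)},P)\asymp c\kappa+\frac1c,\qquad \sup_P\mathcal R(h^{[s]},P)\asymp_s\kappa .$$

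Thus the truncation point must shrink like $\kappa^{-1/2}$ to attain the optimal order.

**Remark 6.** The proof of Theorem 4(a) uses only two properties of the influence functions. They satisfy (2), and they lie in the closed span of the functions $\mathcal S(h_j(x_j)\ell(x)e_j)$ over *all* admissible coordinatewise weights. The bound therefore holds for every regular asymptotically linear estimator with influence functions in this span. This includes optimal generalized-method-of-moments combinations of any number of weights, and symmetrized nodewise estimators.

The proof also applies when $\eta=0$ is known. It applies as well when $K$ is constrained to a known graph of disjoint six-cliques, since each clique then supplies one inefficient direction among its 27 parameters.

### 4.2 Weights Depending on All Coordinates

One might try to restore the cancellation by letting each weight depend on all variables. In high dimensions this does not help.

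Call an admissible weight *$M$-regular* if, after multiplication by a common constant,
$$\mathbb Eh_j\ge\sigma_j^2\quad\text{and}\quad\|h_j\|_4\le M\sigma_j^2\qquad\text{for all }j.$$
By Lemma 9(i) below, the weights $h^{(c)}$ are $M_0$-regular for a universal $M_0$.

**Theorem 7.** *Let $\kappa\ge9$ and $M\ge1$. There is a distribution $P\in\mathcal P(m,\kappa)$ for which every $M$-regular weight satisfies*
$$\mathcal R(h,P)\gtrsim\min\left\{\sqrt\kappa,\ m/M^{10}\right\}.$$

For $M\ge M_0$ and $m\ge M^{10}\sqrt\kappa$, the rule in Theorem 3(c) is therefore minimax, up to a constant, among all $M$-regular weights.

The theorem covers the boundary distance $h_j=\min_kx_k$ of Liu et al. (2022), capped or not, with a universal $M$. Indeed, our example has $\sigma_j\asymp1$. A non-negative concave function of $X$ has a log-concave survival function, so its fourth moment is at most 24 times the fourth power of its mean (Barlow, Marshall and Proschan, 1963).

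## 5. Discussion

Optimizing the weights of Yu et al. (2019) reduces the worst-case loss of efficiency from $\kappa$ to $\sqrt\kappa$, and no further. Their truncated linear weight already has an optimal shape in this sense. The improvement comes from adapting its truncation point to the collinearity of the data.

Our results concern the unpenalized estimator as $n\to\infty$, with constants uniform in $m$. They measure the fit of the whole distribution. They do not address edge recovery with $n<m$, and so do not conflict with simulations that favour a large $c$ for that task. Theorem 7 does not cover non-diagonal weight matrices, and we do not know whether its regularity condition can be removed.

## Appendix A. Proofs

We use the inequality of Brascamp and Lieb (1976). For a Gaussian with precision matrix $K$ restricted to a convex set, it states that $\operatorname{var}f\le\mathbb E[\nabla f^\top K^{-1}\nabla f]$. In particular, $K\preceq C^{-1}$.

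### A.1 Proof of Proposition 2

Lemma 8(i) gives $\mathbb E[f\,\mathcal Su^g]=\mathcal E_h(f_g,f)$, which is (2).

Write $\log p_\theta=\log p+f+\text{const}$ with $f\in\mathcal Q$. This is an affine reparametrization. Up to a constant, (1) becomes
$$\tfrac12\mathbb P_n\langle h\circ\nabla f,\nabla f\rangle-\mathbb P_n\mathcal S(h\circ\nabla f).$$
The quadratic form converges to $\mathcal E_h$. The linear term averages mean-zero functions of finite variance. Hence the minimizer $\hat f$ satisfies
$$\sqrt n\,\mathbb E[g\hat f]=\sqrt n\,\mathcal E_h(f_g,\hat f)=\sqrt n\,\mathbb P_n\mathcal Su^g+o_P(1),$$
where $\hat f$ is held fixed in the expectation. Near $f=0$ we have $\mathrm{KL}(P\,\|\,P_\theta)=\log\mathbb Ee^f=\frac12\|f\|^2+O(\|f\|^3)$. The central limit theorem completes the proof. ∎

### A.2 Proof of Theorem 3

Standardize so that $\sigma_j=1$. Then
$$K\preceq C^{-1}\preceq\lambda^{-1}I .$$
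Before standardization we had $\sigma_j^2\le1/\lambda_{\min}(K)$, so the standardized matrix also satisfies $K\preceq\kappa I$.

**Step 1: the bound on $\lambda$.** Let $\alpha_j(t)=\min(t,1)/\mathbb E\min(X_j,1)$. By Lemma 9(i), $\alpha_j$ and $\alpha_j'$ are bounded by a universal constant. For a unit vector $w$, put $u_j=w_j\alpha_j(x_j)$. Lemma 8 gives
$$1=\mathbb E\langle w,u\rangle=\operatorname{cov}(w^\top X,\mathcal Su),\qquad\|\mathcal Su\|^2\lesssim1+\kappa .$$
By Cauchy–Schwarz, $w^\top Cw\gtrsim1/\kappa$.

In Steps 2–4 we prove a general bound. Suppose that a coordinatewise weight satisfies, for all $j$ and $\ell$,
$$\mathbb E[h_j\ell^2]\gtrsim\|\ell\|^2,\qquad\|(h_j-1)\ell\|^2\le a\|\ell\|^2,\qquad\|h_j'\ell\|^2\le b\|\ell\|^2,\tag{4}$$
with $a\lesssim1$. We claim that
$$\mathcal R(h,P)\lesssim1+a/\lambda+b.\tag{5}$$

**Step 2: the variance of one estimating function.** Let $v$ be an affine field with symmetric Jacobian $A$, and let $u=h\circ v$. Then $Du=\operatorname{diag}(h_j'v_j)+\operatorname{diag}(h)A$. Since $\mathbb Eh_j^2\lesssim1$,
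$$\mathbb E\operatorname{tr}\left((Du)^2\right)\le\mathbb E\operatorname{tr}(Du^\top Du)\lesssim b\|v\|^2+\operatorname{tr}(A^2).$$
With $B=C^{-1/2}AC^{1/2}$, we have
$$\operatorname{tr}(A^2)=\operatorname{tr}(B^2)\le\operatorname{tr}(B^\top B)\le\mathbb E[v^\top C^{-1}v].$$
Moreover, $u^\top Ku\le2v^\top C^{-1}v+2\lambda^{-1}|u-v|^2$. Lemma 8(ii) now yields
$$\|\mathcal S(h\circ v)\|^2\lesssim\mathbb E[v^\top C^{-1}v]+(a/\lambda+b)\|v\|^2.\tag{6}$$

**Step 3: the unweighted problem.** Write $\bar x=x-\mathbb EX$. For $x\in\mathbb R^m$, let $A^x$ be the symmetric solution of
$$A^xC+CA^x=\bar x\bar x^\top-C,$$
and define the field $v^x(y)=A^x\bar y+\bar x$. Lyapunov equations of this kind arise in Gaussian score matching (Forbes and Lauritzen, 2015).

Every $f\in\mathcal Q$ has the form $f(y)=\frac12(\bar y^\top F\bar y-\operatorname{tr}FC)+t^\top\bar y$ with $F$ symmetric. Therefore
$$\mathbb E\langle v^x,\nabla f\rangle=\operatorname{tr}(A^xCF)+t^\top\bar x=f(x).\tag{7}$$

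Let $(\beta_i,z_i)$ be orthonormal eigenpairs of $C$. For $w\in\mathbb R^m$,
$$\mathbb E\langle w,v^x\rangle^2=(w^\top\bar x)^2+\sum_{i=1}^m\beta_i\,(w^\top A^xz_i)^2 .$$
Now take $x=X'$, an independent copy of $X$, with expectation $\mathbb E'$. Since $A^xz_i=(C+\beta_iI)^{-1}(\bar x\bar x^\top-C)z_i$, the variable $\beta_i^{1/2}w^\top A^{X'}z_i$ is the centered version of
$$\left\langle\beta_i(C+\beta_iI)^{-1}w,\ \bar X'\right\rangle\cdot\beta_i^{-1/2}\langle z_i,\bar X'\rangle .$$
The first factor has variance at most $w^\top Cw$, and the second has variance 1. Cauchy–Schwarz and Lemma 9(ii) give
$$\mathbb E'\,\mathbb E\langle w,v^{X'}\rangle^2\lesssim m\,w^\top Cw .$$
Sum over the columns $w$ of $I$, and then over those of $C^{-1/2}$. As $\operatorname{tr}C=m$, we obtain
$$\mathbb E'\|v^{X'}\|^2\lesssim m^2,\qquad\mathbb E'\,\mathbb E\left[(v^{X'})^\top C^{-1}v^{X'}\right]\lesssim m^2.\tag{8}$$

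**Step 4: the weighted problem.** Put $f_x=\sum_gg(x)f_g$, summed over an orthonormal basis of $\mathcal Q$. Then $\mathcal E_h(f_x,f)=f(x)$ for all $f\in\mathcal Q$, and
$$r\,\mathcal R(h,P)=\mathbb E'\|\mathcal S(h\circ\nabla f_{X'})\|^2 .$$
The difference $d=\nabla f_x-v^x$ is the gradient of an element of $\mathcal Q$. Comparing with (7) gives
$$\mathbb E\langle h\circ d,d\rangle=\mathbb E\langle(1-h)\circ v^x,d\rangle .$$
By (4), it follows that $\|d\|^2\lesssim a\|v^x\|^2$. Applying (6) to $d$, with $C^{-1}\preceq\lambda^{-1}I$ and $a\lesssim1$, we get
$$\|\mathcal S(h\circ d)\|^2\lesssim(a/\lambda+b)\|v^x\|^2 .$$
Apply (6) to $v^x$ as well, and average using (8). Since $r\ge m^2/2$, this proves (5).

**Step 5: the three weights.** For (a), $h_j=\min(x_j/c,1)$. By Lemma 9(i), $h_j$ exceeds a universal positive constant on an event of probability at least $1/2$, which gives the first condition in (4). Both $1-h_j$ and $ch_j'$ lie between 0 and $\mathbf 1\{x_j\le c\}$. Lemma 9(iii) therefore allows $a\lesssim c$ and $b\lesssim1/c$.

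For (b), let $N=\|X_j\|\ge1$. Lemma 9(i) and (ii) give $\mathbb EX_j^s\asymp_sN^s$. They also give $\|h_j\|_4+\|h_j'\|_4\lesssim_s1$, and $h_j\gtrsim_s1$ with probability at least $1/2$. Thus (4) holds with all constants depending only on $s$.

For (c), fix $f\in\mathcal Q$ and let the scales and $c$ vary in a compact neighbourhood of their limits. The functions $\mathcal S(h\circ\nabla f)$ are bounded linear combinations of finitely many fixed polynomials and their products with indicators $\mathbf 1\{x_j\le t\}$. They form a Donsker class, have mean zero, and depend continuously on the parameters in $L^2(P)$. By Lemma 19.24 of van der Vaart (1998), inserting consistent estimates changes $\sqrt n\,\mathbb P_n\mathcal S(h\circ\nabla f)$ by $o_P(1)$. The empirical quadratic form converges uniformly over the neighbourhood. The expansion in Section A.1 is therefore unchanged. ∎

### A.3 Proof of Theorem 4

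We construct many quadratic functions that are almost orthogonal to all available estimating functions. That such functions force a large variance is the classical projection principle for estimating equations (Godambe, 1960).

**Step 1: the model.** Let $\epsilon=\sqrt{20/\kappa}\le1$. Take $\lfloor m/3\rfloor$ independent triples, each with density proportional to
$$\exp\left(-\frac{x_1^2+x_2^2}{2}-\frac{(x_1+x_2-x_3)^2}{2\epsilon^2}\right)\quad\text{on }\mathbb R_+^3 .$$
Any remaining coordinates are independent standard half-normal variables, each forming its own block.

The precision matrix of a triple has norm at most $4/\epsilon^2$, and its inverse has trace $4+\epsilon^2\le5$. Hence $P\in\mathcal P(m,\kappa)$.

Let $U,U'$ be independent standard half-normal variables. Integrating out $x_3$ produces the factor $\Phi((x_1+x_2)/\epsilon)\in[\frac12,1]$, where $\Phi$ is the normal distribution function. So the density of $(X_1,X_2)$ is within a factor 2 of that of $(U,U')$. In particular, $\sigma_1=\sigma_2\asymp1$ and $\|X_1-X_2\|\asymp1$.

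**Step 2: one triple.** Let $\mathcal A$ be a linear space spanned by admissible univariate weights and containing the first two weights of every triple. Define
$$H(\alpha)=\mathbb E\,\alpha'(U)^2+\epsilon^{-2}\operatorname{var}\alpha(U),\qquad\gamma^2=\sup_{0\ne\alpha\in\mathcal A}\frac{(\mathbb E|\alpha(U)|)^2}{H(\alpha)} .$$
For a triple $B$, let $g_B=(X_1-X_2)/\|X_1-X_2\|$. Let $\Psi_B$ be the closed span of the functions
$$\psi=\mathcal S\big(\alpha_1(x_1),\alpha_2(x_2),\alpha_3(x_3)\big),$$
where $\alpha_1,\alpha_2\in\mathcal A$ and $\alpha_3$ is any linear combination of admissible weights. These functions have mean zero and depend only on $X_B$. We claim that the orthogonal projection onto $\Psi_B$ satisfies
$$\|\Pi_{\Psi_B}g_B\|\lesssim\gamma.\tag{9}$$

Exchanging $x_1$ and $x_2$ preserves the law and changes the sign of $g_B$. We may therefore replace $\psi$ by its antisymmetric part, which preserves $\mathbb E[g_B\psi]$ and does not increase $\|\psi\|$. That part is
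$$\psi_-=\mathcal S\big(\alpha(x_1),-\alpha(x_2),0\big),\qquad\alpha=(\alpha_1-\alpha_2)/2\in\mathcal A .$$
Lemma 8 and the density comparison give
$$|\mathbb E[(X_1-X_2)\psi_-]|=2|\mathbb E\alpha(X_1)|\le4\,\mathbb E|\alpha(U)|$$
and
$$\|\psi_-\|^2\ge2\,\mathbb E\alpha'(X_1)^2+\epsilon^{-2}\,\mathbb E\big(\alpha(X_1)-\alpha(X_2)\big)^2\ge H(\alpha).$$
This proves (9).

**Step 3: two triples.** Put $\tilde g_B=g_B-\Pi_{\Psi_B}g_B$, which has mean zero. For distinct triples $B,B'$, let
$$G=g_Bg_{B'},\qquad\tilde G=\tilde g_B\tilde g_{B'} .$$
The functions $G$, over unordered pairs of triples, are orthonormal in $\mathcal Q$. By independence and (9), $\|G-\tilde G\|\lesssim\gamma$.

We next show that $\tilde G$ is orthogonal to every $\mathcal S(h_j\ell e_j)$. Write $\ell=\ell_0+\ell_1$, where $\ell_0$ depends only on the block of $j$ and $\ell_1$ only on the other blocks. Then
$$\mathcal S(h_j\ell e_j)=\mathcal S(h_j\ell_0e_j)+\ell_1\,\mathcal S(h_je_j).$$
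The first term depends on one block. At least one of the two mean-zero factors of $\tilde G$ comes from another block, so this term is orthogonal to $\tilde G$.

The inner product of $\tilde G$ with the second term factorizes over the block of $j$ and the remaining blocks. If $j\in B$, one factor is $\mathbb E[\tilde g_B\,\mathcal S(h_je_j)]=0$, and likewise if $j\in B'$. Otherwise one factor is $\mathbb E\,\mathcal S(h_je_j)=0$.

Consequently, by (2),
$$1=\mathbb E[G\,\mathcal Su^G]=\mathbb E[(G-\tilde G)\,\mathcal Su^G]\lesssim\gamma\,\|\mathcal Su^G\| .$$
For $m\ge6$ there are $\binom{\lfloor m/3\rfloor}{2}\gtrsim r$ pairs. Hence
$$\mathcal R(h,P)\gtrsim\gamma^{-2}.\tag{10}$$

**Step 4: bounds on $\gamma$.** For (a), let $\mathcal A$ be the span of all admissible weights. Given $\alpha\in\mathcal A$, put $\beta=\alpha-\mathbb E\alpha(U)$. Since $\alpha(0)=0$,
$$(\mathbb E\alpha(U))^2=\beta(0)^2\le\int_0^1\left(\beta^2+2|\beta\beta'|\right)\le\int_0^1\left(\frac{2\beta^2}{\epsilon}+\epsilon\beta'^2\right)\lesssim\epsilon H(\alpha).$$
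The last step holds because the density of $U$ is bounded below on $[0,1]$. Also, $\operatorname{var}\alpha(U)\le\epsilon^2H(\alpha)$. Adding the two bounds gives $\gamma^2\lesssim\epsilon$.

For (b), let $\mathcal A$ be spanned by $\alpha(x)=\min\{x/(c\sigma_1),1\}$. Then $\mathbb E\alpha(U)\le1$, $\mathbb E\alpha'(U)^2\gtrsim1/c$ and $\operatorname{var}\alpha(U)\gtrsim c$. So $\gamma^{-2}\gtrsim1/c+c/\epsilon^2$.

For (c), let $\mathcal A$ be spanned by the given $\alpha$. This function is not constant, so $\gamma^{-2}\ge\epsilon^{-2}\operatorname{var}\alpha(U)/(\mathbb E\alpha(U))^2\gtrsim_\alpha\kappa$.

In each case (10) finishes the proof. ∎

### A.4 Proof of Theorem 7

Here we spread each boundary layer evenly over many coordinates. Each coordinate uses only $m+1$ test functions, which are too few to account for all the layers.

Let $k=\lfloor m/2\rfloor$ and
$$\epsilon=\max\{3/\sqrt\kappa,\ LM^{10}/k\},$$
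where $L\ge2$ is a universal constant chosen at the end. If $\epsilon>1$, the claim follows from $\mathcal R\ge1$. Assume $\epsilon\le1$, so that $k\ge2$. We show that $\mathcal R\gtrsim1/\epsilon$.

**Step 1: the model.** Let $O$ be a $k\times k$ orthogonal matrix with $|O_{ji}|\le\sqrt{2/k}$, for example the discrete Hartley matrix. Under an auxiliary law $P^*$, let $U\in\mathbb R_+^k$ have independent standard half-normal coordinates. Let $Y\sim N(0,I_k)$ be independent of $U$, and set
$$W=T\mathbf 1+OU+\epsilon Y .$$
Let $P$ be the law of $(U,W)$ conditioned on $W\ge0$. If $m$ is odd, add an independent standard half-normal coordinate.

Then $P$ is a truncated Gaussian. The quadratic form of its precision matrix on the $(U,W)$ coordinates is $|y|^2+\epsilon^{-2}|z-Oy|^2$. Its eigenvalues lie in $[1/3,3/\epsilon^2]$, so $P\in\mathcal P(m,\kappa)$.

Under $P^*$, the vector
$$V=O^\top(W-T\mathbf 1)=U+\epsilon O^\top Y$$
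has i.i.d. coordinates of variance $1-2/\pi+\epsilon^2$. Put $\xi_i=V_i-\mathbb E^*V_i$.

As $T\to\infty$, the moments of $(U,V)$ under $P$ converge to those under $P^*$. Fix $T$ so large that $\sigma_j\asymp1$, that $\operatorname{var}(\xi_i\xi_l)\ge1/10$ for $i<l$, and that $P^*(W\ge0)\ge1/2$. The last condition gives $\mathbb E\phi^2\le2\,\mathbb E^*\phi^2$ for every $\phi$.

Let $g_{il}=\xi_i\xi_l-\mathbb E[\xi_i\xi_l]\in\mathcal Q$ and $u^{il}=u^{g_{il}}$. There are $N=\binom k2\asymp r$ pairs. The products $\xi_i\xi_l$ are orthogonal under $P^*$, so the Gram matrix of the $g_{il}$ under $P$ has bounded operator norm. Therefore
$$\sum_{i<l}\|\mathcal Su^{il}\|^2\lesssim r\,\mathcal R(h,P).\tag{11}$$

**Step 2: the size of the fields.** Scale $h$ so that $\mathbb Eh_j\ge1$ and $\|h_j\|_4\lesssim M$. Hölder's inequality gives $P(h_j\ge1/2)\gtrsim M^{-4/3}$. Lemma 9 then yields
$$\mathbb E[h_j\ell^2]\gtrsim M^{-4}\|\ell\|^2,\qquad\|h_j\ell\|\lesssim M\|\ell\| .$$
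By the Brascamp–Lieb inequality,
$$M^{-4}\|\nabla f_g\|^2\lesssim\mathcal E_h(f_g,f_g)=\mathbb E[gf_g]\le\sqrt3\,\|g\|\,\|\nabla f_g\| .$$
Hence $\|u^g\|\lesssim M^5\|g\|$, and
$$\sum_{i<l}\|u^{il}\|^2\lesssim M^{10}N.\tag{12}$$

**Step 3: a perturbation in the boundary layer.** Let $q=P^*(V_1\le\epsilon)$. Then $q\ge\frac12P^*(U_1\le\epsilon)\gtrsim\epsilon$. Define
$$\chi(t)=\frac{\min(t,\epsilon)}{q},\qquad\zeta_i=\xi_i-\big(\chi(V_i)-\mathbb E^*\chi(V_i)\big),\qquad\zeta_i'=1-\chi'(V_i).$$
Under $P^*$, both $\zeta_i$ and its derivative $\zeta_i'$ have mean zero, and $\mathbb E^*\zeta_i'^2\le1/q\lesssim1/\epsilon$.

Since $U_1$ has a bounded density, $\mathbb E^*(\epsilon-V_1)_+^2\lesssim\epsilon^3$. Thus
$$\mathbb E^*(\xi_i-\zeta_i)^2\le q^{-2}\,\mathbb E^*(\epsilon-V_1)_+^2\lesssim\epsilon .$$
It follows that $\mathbb E^*\zeta_i^2\lesssim1$ and, by independence under $P^*$,
$$\|\xi_i\xi_l-\zeta_i\zeta_l\|^2\lesssim\epsilon.\tag{13}$$
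By (2) and Lemma 8(i),
$$\frac1{10}\le\mathbb E[g_{il}\,\mathcal Su^{il}]=\mathbb E\big[(\xi_i\xi_l-\zeta_i\zeta_l)\,\mathcal Su^{il}\big]+\mathbb E\big\langle\nabla(\zeta_i\zeta_l),u^{il}\big\rangle.\tag{14}$$

**Step 4: counting dimensions.** The product $\zeta_i\zeta_l$ depends only on $W$. Its derivative with respect to $W_j$ is
$$F^j_{il}=O_{ji}\,\zeta_i'\zeta_l+O_{jl}\,\zeta_i\zeta_l' .$$
Under $P^*$, this function has mean zero in each of $V_i$ and $V_l$ separately. For fixed $j$, the functions $F^j_{il}$ are therefore orthogonal under $P^*$, with squared norms $\lesssim1/(k\epsilon)$. Their Gram matrix under $P$ has operator norm $\lesssim1/(k\epsilon)$. Equivalently,
$$\sum_{i<l}\big(\mathbb E[F^j_{il}\phi]\big)^2\lesssim\frac1{k\epsilon}\qquad\text{whenever }\|\phi\|=1 .$$

The $W_j$-components of all the fields $u^{il}$ lie in one space of dimension $m+1$, namely the affine functions multiplied by the weight of $W_j$. Let $\Pi_j$ be the orthogonal projection onto this space in $L^2(P)$. Summing the last display over an orthonormal basis of the space gives
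$$\sum_{i<l}\|\Pi_jF^j_{il}\|^2\lesssim\frac{m+1}{k\epsilon}\lesssim\frac1\epsilon .$$
Sum over $j$ and apply Cauchy–Schwarz with (12):
$$\sum_{i<l}\left|\mathbb E\big\langle\nabla(\zeta_i\zeta_l),u^{il}\big\rangle\right|\lesssim\sqrt{k/\epsilon}\;M^5\sqrt N\lesssim\frac{NM^5}{\sqrt{k\epsilon}}\le\frac N{\sqrt L}.$$

Finally, sum (14) over all pairs and use (11) and (13). After division by $N$,
$$1\lesssim\sqrt{\epsilon\,\mathcal R(h,P)}+L^{-1/2},$$
with a constant that does not depend on $L$. Choosing $L$ large gives $\mathcal R(h,P)\gtrsim1/\epsilon$. ∎

## Appendix B. Auxiliary Lemmas

Both lemmas are standard in substance. Call a field $u$ *tangent* if each $u_j$ is locally absolutely continuous in $x_j$, vanishes at $x_j=0$, and has $(1+|x|)u_j$ and $\partial_ju_j$ in $L^2(P)$. The product of an admissible weight and an affine field is tangent.

**Lemma 8** (Stein and Bochner identities).

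*(i) Let $u$ be tangent. Let $\phi$ be locally Lipschitz, with $\phi$ and $\nabla\phi$ of polynomial growth. Then $\mathbb E[\phi\,\mathcal Su]=\mathbb E\langle\nabla\phi,u\rangle$. In particular, $\mathbb E\,\mathcal Su=0$.*

*(ii) Let $u_j=\alpha_j(x_j)\ell_j(x)$, where each $\alpha_j$ is a linear combination of admissible weights. Then*
$$\|\mathcal Su\|^2=\mathbb E\left[\operatorname{tr}\left((Du)^2\right)+u^\top Ku\right].$$

**Proof.** (i) On almost every line parallel to $e_j$, the function $\phi u_jp$ and its derivative are integrable. The function vanishes at zero and at infinity, so its derivative integrates to zero. Integrate over the lines and sum over $j$.

(ii) First let each $\alpha_j$ be smooth with compact support and $\alpha_j(0)=0$. Put $w_k=\sum_ju_j\,\partial_ju_k$. Direct differentiation gives
$$\langle u,\nabla\mathcal Su\rangle=u^\top Ku+\operatorname{tr}\left((Du)^2\right)+\mathcal Sw .$$
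On the face $x_k=0$, both $u_k$ and $\partial_ju_k$ for $j\ne k$ vanish. So $w$ is tangent, and two applications of (i) prove the identity.

In general, cut off $\alpha_j$ at infinity and approximate it on the remaining interval, in the Sobolev norm $H^1$, by smooth functions that vanish at zero. By the moment condition in Definition 1, $u$, $Du$ and $\mathcal Su$ converge in $L^2(P)$. ∎

**Lemma 9** (Affine functions of $X$). *For every nonzero affine $\ell$, every event $A$, every $t>0$ and every $q\ge1$:*

*(i) $P(|\ell|\le t\|\ell\|)\lesssim t$, and $\mathbb E[\ell^2\mathbf 1_A]\gtrsim P(A)^3\|\ell\|^2$;*

*(ii) $\|\ell\|_q\lesssim_q\|\ell\|$;*

*(iii) $\mathbb E[\ell^2\,\mathbf 1\{X_j\le t\sigma_j\}]\lesssim t\|\ell\|^2$.*

**Proof.** Affine images of $X$ are log-concave. Every log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at most $c_1e^{-c_2|y|}$, for universal $c_1,c_2>0$ (Kim and Samworth, 2016). This gives (ii).

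For (i), assume that $\ell$ is nonconstant with $\|\ell\|=1$ and standard deviation $\tau$. Its density at $y$ is at most $c_1\tau^{-1}e^{-c_2|y-\mathbb E\ell|/\tau}$. For $|y|\le1/2$, either $\tau\ge1/2$ or $|y-\mathbb E\ell|\ge1/3$. In both cases the density is bounded by a universal constant, which proves the first inequality. For the second, take $t$ to be a small multiple of $P(A)$, so that $|\ell|>t$ on a subset of $A$ of probability at least $P(A)/2$.

For (iii), write $\ell=a_0+a_1Z_1+a_2Z_2$, where $Z_1=(X_j-\mathbb EX_j)/\sigma_j$ and $(Z_1,Z_2)$ is an affine image of $X$ with mean zero and identity covariance. Then $\ell^2\le\|\ell\|^2(1+Z_1^2+Z_2^2)$. The event confines $Z_1$ to an interval of length $t$. Integrating the density bound over this strip proves the claim. ∎
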